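# ON PRECOLLAPSIBILITY WITH PRESCRIBED DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Studený, every discrete distribution that is Markovian for the marginal graph $G^T$ extends to a $G$-Markovian one, provided that the state spaces of the hidden variables may be chosen freely. We ask which prescribed state spaces suffice. For all $G$ and $T$, a single kernel performs all the extensions iff a certain combinatorial code exists. For *regular* pairs $(G,T)$, which include all chordal graphs and all graphs with connected hidden part, such a code is necessary for arbitrary extensions too, up to a polylogarithmic factor in the hidden sizes. For these pairs the admissible growth rates of the state spaces are characterized exactly by almost entropic functions. Explicit criteria follow for chordal graphs with large domains and for forests with any domains. In combination with results of Kühne and Yashfe, admissibility is shown to be undecidable even for one hidden node.

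## 1. Introduction

Studený [14], extending Frydenberg's study of collapsibility [5], proved that every undirected graph $G$ is *precollapsible* onto every nonempty set of nodes $T$. That is, the marginals for $T$ of discrete $G$-Markovian distributions are precisely the distributions Markovian for the marginal graph $G^T$. He remarked that the theorem does not allow one to prescribe the state spaces of the *hidden* nodes, those outside $T$. His construction lets a hidden variable copy all its neighbours.

Prescribed state spaces have since been treated for special structures. Montúfar [9] studied mixtures, that is, one hidden node. For a star with hidden centre, the number of hidden states needed is the product of the sizes of all leaves but a largest one [9, 15]. Montúfar and Rauh [10] gave bounds for loglinear models with conditionally independent binary hidden variables.

This paper treats the question for general graphs. Call $(G,T)$ *regular* if the sets of neighbours of any two components of the hidden part either coincide or intersect in a complete set of $G$. The results are as follows.

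- For every pair, one kernel extends all $G^T$-Markovian distributions within a prescribed domain iff the domain contains a *full code* (Theorem 3.1). Studený's theorem is the case of the code that copies everything.
- For a fixed regular pair, precollapsibility by any means forces a full code, once the hidden sizes are multiplied by a power of the logarithm of the largest visible size (Theorem 4.1).
- For state spaces of sizes about $q^{a_i}$, $q\to\infty$, an entropy condition on the exponents is necessary for every pair. For regular pairs it is also sufficient, with arbitrarily small slack in the hidden exponents (Theorem 5.1).
- For chordal graphs, integer exponents and large $q$, a flow condition is necessary and sufficient without any slack. For forests the least hidden sizes are found exactly (Theorems 6.1 and 6.2).

In contrast to the chordal case, no algorithm decides admissibility of exponents in general. This is derived in Section 7 from an encoding of matroids and from [8, 16]. The closing discussion credits the techniques used and says what remains open.

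## 2. Basic concepts

### 2.1. GRAPHS AND BLOCKS

Throughout, $G$ is an undirected graph over a finite set $N$, and $\emptyset\ne T\subset N$. We write $AB$ for $A\cup B$. Connectedness and components of a set $A\subset N$ refer to the induced subgraph $G_A$ unless stated otherwise. A single node counts as a path.

The *boundary* of a component of $N\setminus T$ is the set of its neighbours in $T$. Two nodes of $T$ form a line of the *marginal graph* $G^T$ iff they form a line of $G$ or lie in a common boundary. A *block* is a pair $(H,B)$, where $B$ is a boundary and $H$ is the union of all components of $N\setminus T$ with boundary $B$.

Thus $(G,T)$ is *regular* iff the boundaries of distinct blocks intersect in complete sets of $G$. This holds trivially if there is only one block, in particular if $N\setminus T$ is connected. It holds for every $T$ if $G$ is chordal. Indeed, if two nonadjacent nodes lay in the boundaries of two components, shortest paths between them through these components would form a chordless cycle.

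### 2.2. DISTRIBUTIONS ON A PRESCRIBED DOMAIN

A *domain* $\mathbf X$ is a collection of nonempty finite sets $\mathbf X_i$, $i\in N$, and $\mathbf X_A=\prod_{i\in A}\mathbf X_i$. The marginal of $P$ for $A$ is $P^A$. A distribution is *$G$-Markovian* if $A$ and $A'$ are conditionally independent given $S$ whenever these sets are disjoint and $S$ separates $A$ from $A'$ in $G$. Zero probabilities are allowed.

Let $\mathcal M_{\mathbf X}(G)$ and $\mathcal M_{\mathbf X}(G^T)$ be the classes of Markovian distributions on $\mathbf X_N$ and $\mathbf X_T$. We say that $(G,T)$ is *precollapsible on* $\mathbf X$ if
$$\mathcal M_{\mathbf X}(G)^T=\mathcal M_{\mathbf X}(G^T).$$
The inclusion $\subset$ always holds [14, Theorem 3.1], so only the existence of extensions is in question.

For $x,y\in\mathbf X_N$ put $\Delta(x,y)=\{i;\ x_i\ne y_i\}$. The *exchange* on a component $D$ of $\Delta(x,y)$ swaps $x_D$ with $y_D$ and produces a pair $x',y'$. It leaves $\Delta(x,y)$ unchanged and is its own inverse. The next lemma is a form of the usual quadratic description of conditional independence; compare [6].

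**LEMMA 2.1** *$P$ is $G$-Markovian iff $P(x)P(y)=P(x')P(y')$ for every exchange.*

*Proof.* Every separation extends to one with $AA'S=N$, by distributing the components of $N\setminus S$. It suffices to consider these. For such a separation, conditional independence says that $P(x)P(y)$ is unchanged by swapping $x_A$ and $y_A$ whenever $x_S=y_S$. This swap is a succession of exchanges. Conversely, a nontrivial exchange is such a swap, with $A=D$ and $S=N\setminus\Delta(x,y)$. □

In particular, the support of a Markovian distribution is closed under exchanges. Also, a distribution that is a product of functions of complete sets is Markovian, because a complete set meets at most one component of $\Delta(x,y)$.

### 2.3. ENTROPY FUNCTIONS

The *entropy function* of a distribution over $N$ assigns to $A\subset N$ the Shannon entropy, in bits, of its marginal for $A$. A limit of entropy functions is *almost entropic*. Such functions are monotone and submodular, and they form a closed convex cone [17]. We write $h(A|S)=h(AS)-h(S)$.

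## 3. Precollapsibility by codes

In this section the pair $(G,T)$ is arbitrary.

An *enclosure* is a pair $(w,S)$ such that $w$ is hidden, $S\subset N\setminus\{w\}$, and every path from $w$ to $T$ meets $S$. A *cut* is a triplet $(u,v,S)$ such that $u-v$ in $G^T$ and $S\subset N\setminus\{u,v\}$ separates $u$ from $v$ in $G$. Let $m$ be the total number of enclosures and cuts.

A nonempty set $\Omega\subset\mathbf X_N$ is a *code* if, for all $x,y\in\Omega$:

- **(C1)** for every enclosure $(w,S)$, $x_S=y_S$ implies $x_w=y_w$;
- **(C2)** for every cut $(u,v,S)$, $x_S=y_S$ implies $x_u=y_u$ or $x_v=y_v$.

The largest set on which $x$ and $y$ agree is $N\setminus\Delta(x,y)$. Hence the two conditions are respectively equivalent to:

- **(C1′)** every component of $\Delta(x,y)$ meets $T$;
- **(C2′)** nodes of $\Delta(x,y)$ adjacent in $G^T$ lie in one component of $\Delta(x,y)$.

Since $(w,T)$ is always an enclosure, $x\mapsto x_T$ is injective on a code. The *density* of the code is $|\Omega|/|\mathbf X_T|$, and the code is *full* if its density is 1.

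A *block code* for $(H,B)$ is a nonempty set $\Omega\subset\mathbf X_{HB}$ such that $\Delta(x,y)$ is connected and meets $B$ for all distinct $x,y\in\Omega$. Its density is $|\Omega|/|\mathbf X_B|$, and it is full if this equals 1. Full codes of either kind remain so when hidden state spaces are enlarged.

**LEMMA 3.1** *If every block has a full block code, then there is a full code.*

*Proof.* Take all $x$ whose restriction to each $HB$ belongs to the given block code. Exactly one such $x$ lies over each point of $\mathbf X_T$. A hidden node of $\Delta(x,y)$ belongs to a connected set $\Delta(x,y)\cap HB$ that meets $B$, which gives (C1′). A line of $G^T$ is a line of $G$ or lies in a boundary, which gives (C2′). □

**LEMMA 3.2** *The support of any $P\in\mathcal M_{\mathbf X}(G)$ has a subset that satisfies (C1) and contains exactly one point over each point of the support of $P^T$.*

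*Proof.* Order $N$ and every $\mathbf X_i$. Over each point of the support of $P^T$ select the lexicographically first point of the support of $P$. Suppose that $x,y$ are selected and a component $D$ of $\Delta(x,y)$ misses $T$. By symmetry assume $y_i<x_i$ at the first node $i$ of $D$. The exchange on $D$ yields a point $x'$ of the support that lies over $x_T$ and precedes $x$, a contradiction. □

**THEOREM 3.1** *For every pair $(G,T)$ and every domain $\mathbf X$ the following conditions are equivalent, and they imply precollapsibility on $\mathbf X$.*

(i) *There is a full code in $\mathbf X_N$.*

(ii) *There is a Markov kernel $\kappa$ from $\mathbf X_T$ to $\mathbf X_{N\setminus T}$ such that $P(x)=Q(x_T)\,\kappa(x_{N\setminus T}|x_T)$ is $G$-Markovian for every $Q\in\mathcal M_{\mathbf X}(G^T)$.*

*Remark* For each block and each $w\in H$, take $\mathbf X_w=\mathbf X_B$ and $x_w=x_B$. These are full block codes, so the extension statement of [14, Theorem 3.1] is recovered.

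*Proof.* Let $\Omega$ be a full code, and let $\kappa$ choose the codeword $c(t)$ over $t\in\mathbf X_T$. Take $x,y\in\Omega$, put $\Delta=\Delta(x,y)$, and let $x',y'$ result from the exchange on a component $D$.

Consider a component $H_0$ of $N\setminus T$ with boundary $B$. By (C1′), every node of $\Delta\cap H_0$ is joined within $\Delta$ to $B$. By (C2′), all of $\Delta\cap H_0B$ therefore lies in one component of $\Delta$. Hence $x'$ agrees on $H_0B$ with $x$ or with $y$. As $(w,B)$ is an enclosure for each $w\in H_0$, (C1) shows that $x'$ agrees on $H_0$ with $c(x'_T)$. Thus $x'\in\Omega$, and likewise $y'\in\Omega$.

By (C2′), $D\cap T$ is a union of components of $\Delta\cap T$ in $G^T$. Lemma 2.1 applied to $Q$ now gives $P(x)P(y)=P(x')P(y')$. For an arbitrary exchange, this argument applies if either of the pairs $x,y$ and $x',y'$ lies in $\Omega$; otherwise both products vanish. So (ii) holds.

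Conversely, assume (ii). Apply Lemma 3.2 to the extension of the uniform distribution. This gives a set $\Omega$ satisfying (C1), with one point over each $t\in\mathbf X_T$, on which $\kappa$ is positive. Suppose that $x,y\in\Omega$ violate (C2) for a cut $(u,v,S)$. Let $Q$ be uniform on the set of $t$ with $(t_u,t_v)\in\{(x_u,x_v),(y_u,y_v)\}$. It is $G^T$-Markovian, and the support of its extension contains $x$ and $y$. The component of $u$ in $\Delta(x,y)$ does not contain $v$. The exchange on it gives a point of the support with values $(y_u,x_v)$, which $Q$ excludes. □

## 4. Necessity of codes

Precollapsibility allows the extension to depend on $Q$ in any way. We show that, for regular pairs, little is gained by this freedom. Put
$$n=\max\{2,\ \max_{u\in T}|\mathbf X_u|\},\qquad r=\lceil2\log_2n\rceil,\qquad \delta_0=2^{-|T|^2}r^{-m}.$$
Let $\mathbf X^{[L]}$ be the domain obtained by replacing each hidden $\mathbf X_w$ by $\mathbf X_w\times\{1,\dots,L\}$.

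**LEMMA 4.1** *If an arbitrary pair is precollapsible on $\mathbf X$, then there is a code of density at least $\delta_0$.*

*Proof.* For each line $u-v$ of $G^T$, colour $\mathbf X_u\times\mathbf X_v$ with two colours so that no rectangle $U\times V$ with $|U|=|V|=r$ is monochromatic. This is possible: in a random colouring the expected number of such rectangles is at most
$$\binom nr^2 2^{1-r^2}\le \frac{2}{(r!)^2}<1 .$$
Choose one colour for each line so that the set $Y$ of points of $\mathbf X_T$ showing all the chosen colours has at least $2^{-|T|^2}|\mathbf X_T|$ elements. The uniform distribution on $Y$ is a product of functions of lines of $G^T$. It therefore has an extension $P\in\mathcal M_{\mathbf X}(G)$. Lemma 3.2 gives a subset $\Omega_0$ of the support of $P$ that satisfies (C1), with $|\Omega_0|=|Y|$.

Let $(u,v,S)$ be a cut and $P^S(s)>0$. Given $x_S=s$, the variables $u$ and $v$ are independent, so their conditional support is a rectangle. It is monochromatic, so one of its sides has fewer than $r$ elements. Fix such a side for each $s$ and number its elements. Label $x\in\Omega_0$ by the number of $x_u$ or of $x_v$, according to the side fixed for $x_S$. Two points that agree on $S$ and have the same label agree at $u$ or at $v$.

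Do this for all cuts, and keep the points with the most frequent list of labels. They form a code with at least $r^{-m}|Y|$ elements. □

**LEMMA 4.2** *If a regular pair has a code of density $\delta$, then every block has a block code of density at least $\delta$.*

*Proof.* Fix a block $(H,B)$. At least $\delta|\mathbf X_B|$ codewords share their value on $T\setminus B$. For two distinct ones, $\Delta=\Delta(x,y)$ satisfies $\emptyset\neq\Delta\cap T\subset B$. Since $B$ is complete in $G^T$, (C1′) and (C2′) show that $\Delta$ is connected.

A path in $\Delta$ between nodes of $HB$ can leave $HB$ only for excursions into other blocks $(H',B')$. Each excursion starts and ends in the complete set $B\cap B'$, so it can be omitted. Hence $\Delta\cap HB$ is connected, and the restrictions of these codewords to $HB$ form a block code. □

**LEMMA 4.3** *If $(H,B)$ has a block code of density at least $\delta$ on $\mathbf X$, and $L>\delta^{-1}\ln|\mathbf X_B|$ is an integer, then it has a full block code on $\mathbf X^{[L]}$.*

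*Proof.* Let $Y\subset\mathbf X_B$ be the projection of the block code, and $c(t)$ the codeword over $t\in Y$. Regard each $\mathbf X_u$, $u\in B$, as a cyclic group. The expected number of points missed by $L$ independent random translates of $Y$ is at most $|\mathbf X_B|e^{-\delta L}<1$. So some translates $Y+s_1,\dots,Y+s_L$ cover $\mathbf X_B$.

For $t\in\mathbf X_B$ let $j$ be the first index with $t-s_j\in Y$. Extend $t$ by giving each $w\in H$ the value $(c(t-s_j)_w,\,j)$. Two distinct points with the same index differ on the same set as two distinct old codewords. Two points with different indices differ on all of $H$ and on a nonempty part of $B$. This set is connected, since each node of $B$ has a neighbour in each component of $H$. □

**THEOREM 4.1** *For every regular pair $(G,T)$ there is a constant $c$ such that, for every domain $\mathbf X$ and $L=\lceil c(\log_2n)^{m+1}\rceil$,*
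$$\text{a full code exists on }\mathbf X\ \Rightarrow\ (G,T)\text{ is precollapsible on }\mathbf X\ \Rightarrow\ \text{a full code exists on }\mathbf X^{[L]}.$$

*Proof.* The first implication is in Theorem 3.1. For the second, take $c=2^{|T|^2}3^m|T|$. Since $r\le3\log_2n$ and $\ln|\mathbf X_B|<|T|\log_2n$, we have $L>\delta_0^{-1}\ln|\mathbf X_B|$ for every block. Apply Lemmas 4.1, 4.2, 4.3 and 3.1 in turn. □

For a single hidden node with set of neighbours $Z$, the construction in [14] uses $|\mathbf X_Z|$ states. The possible saving can now be identified.

**COROLLARY 4.1** *Let $T=N\setminus\{w\}$ and let $Z$ be the set of neighbours of $w$. Let $\alpha$ be the largest size of a subset of $\mathbf X_Z$ in which any two distinct points differ on a connected set. The least size $k$ of $\mathbf X_w$ giving precollapsibility satisfies*
$$\delta_0\,\frac{|\mathbf X_Z|}{\alpha}\ \le\ k\ \le\ \frac{|\mathbf X_Z|}{\alpha}\ln|\mathbf X_Z|+1 .$$

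*Proof.* A block code has at most $\alpha$ points with a given value at $w$, so Lemmas 4.1 and 4.2 give the lower bound. A set attaining $\alpha$ is a block code for $|\mathbf X_w|=1$. Lemmas 4.3 and 3.1 and Theorem 3.1 then give the upper bound. □

## 5. Admissible growth rates

Let $a\in[0,\infty)^N$ and $a(A)=\sum_{i\in A}a_i$. For an integer $q\ge2$ and $\varepsilon\ge0$, let $\mathbf X(q,\varepsilon)$ be a domain with
$$|\mathbf X_u|=\lceil q^{a_u}\rceil\quad(u\in T),\qquad |\mathbf X_w|=\lceil q^{a_w+\varepsilon}\rceil\quad(w\notin T).$$
Call $a$ *admissible* if, for every $\varepsilon>0$, the pair is precollapsible on $\mathbf X(q,\varepsilon)$ for all sufficiently large $q$. The slack concerns sizes only: the extensions must be exactly Markovian and have exactly the given marginal.

A *certificate* for $a$ is an almost entropic function $h$ over $N$ such that:

- **(E0)** $h(i)\le a_i$ for all $i\in N$, and $h(T)=a(T)$;
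- **(E1)** $h(w|S)=0$ for every enclosure $(w,S)$;
- **(E2)** $h(u|S)=0$ or $h(v|S)=0$ for every cut $(u,v,S)$.

**THEOREM 5.1** *For every pair $(G,T)$, an admissible vector has a certificate. For a regular pair, a vector is admissible iff it has a certificate.*

*Proof.* Let $a$ be admissible. Choose a sequence of precollapsible domains $\mathbf X(q,\varepsilon)$ with $q\to\infty$ and $\varepsilon\to0$. Lemma 4.1 gives codes of size $q^{a(T)+o(1)}$.

Fix a cut $(u,v,S)$ and consider the codewords with a given value on $S$. They all agree at $u$ or they all agree at $v$. Indeed, if two of them differ at $u$, these two agree at $v$; any third differs from one of them at $u$, and so shares their value at $v$. Mark these codewords by a node, $u$ or $v$, at which they all agree. Do this for every cut and keep the most frequent list of marks. The size drops by a factor of at most $2^m$.

Divide the entropy function of the uniform distribution on the remaining code by $\log_2q$. The resulting functions are almost entropic, bounded, and satisfy (E1) and (E2). Their values are at most $a_i+o(1)$ at $i$, and equal $a(T)+o(1)$ at $T$. Any limit point is a certificate.

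Conversely, let the pair be regular and let $h$ be a certificate. Fix $\varepsilon>0$ and put $\eta=\varepsilon/(4m+2|N|+2)$. Choose a distribution $R$ with rational probabilities whose entropy function $g$ differs from $h$ by at most $\eta$ on every set. Fix a common denominator of these probabilities, and let $\ell$ be its least multiple with $2^\ell\ge q$. Then $2^\ell=q^{1+o(1)}$ as $q\to\infty$.

Let $W$ be the set of sequences of length $\ell$ with empirical distribution $R$. View its elements as tuples $(z_i)_{i\in N}$ of sequences. The projection $W_A$ consists of all sequences with empirical distribution $R^A$, so $|W_A|=q^{g(A)+o(1)}$ by Stirling's formula. Permutations of the $\ell$ positions act transitively on each $W_S$. Hence all fibres of the projection $W_{AS}\to W_S$ have the same size, $q^{g(A|S)+o(1)}$.

We label each $z\in W$ in two ways.

1. For each enclosure or cut, take the node $i$ with $h(i|S)=0$ supplied by (E1) or (E2). The fibres of $W_{\{i\}S}\to W_S$ have at most $q^{2\eta+o(1)}$ elements. Number each fibre, and record the number of $z_{\{i\}S}$.
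2. For each $i\in N$, split $W_i$ into at most $q^{\eta+o(1)}$ parts of size at most $\lceil q^{a_i}\rceil$. Record the part containing $z_i$.

Let $\Omega$ consist of the points with the most frequent list of labels. The first labels ensure (C1) and (C2). The second allow us to regard $\Omega$ as a code on $\mathbf X(q,0)$. Since $g(N)\ge a(T)-\eta$,
$$|\Omega|\ge q^{a(T)-(2m+|N|+1)\eta-o(1)}=q^{a(T)-\varepsilon/2-o(1)}.$$
Lemmas 4.2, 4.3 and 3.1 give a full code with hidden sizes at most $q^{a_w+\varepsilon/2+o(1)}$. For large $q$ it fits into $\mathbf X(q,\varepsilon)$, and Theorem 3.1 applies. □

## 6. Precollapsibility for chordal graphs

Both results of this section use a *routing code* for a block $(H,B)$. Split the values $x_u$, $u\in B$, into coordinates, called digits. To each digit of $x_u$ assign a path from $u$ to a fixed complete set $K\subset HB$, with all its nodes other than $u$ in $H$. Let each hidden node store the digits whose paths contain it. Two codewords then differ on a union of paths from $B$ to $K$, which is connected. So this is a full block code.

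**THEOREM 6.1** *Let $G$ be chordal, $T$ arbitrary, and $|\mathbf X_i|=q^{a_i}$ with fixed nonnegative integers $a_i$. Consider the condition:*

**(F)** *for each block $(H,B)$ there is a complete set $K\subset HB$ such that $a(S)\ge a(B)$ for every $S\subset HB$ meeting all paths from $B$ to $K$ in $G_{HB}$.*

*If (F) holds, the pair is precollapsible on $\mathbf X$ for every $q\ge2$. If (F) fails, precollapsibility fails for all sufficiently large $q$.*

*Remark* If all variables have $q$ states, (F) says that each boundary $B$ can be joined to a complete set by $|B|$ disjoint paths in $G_{HB}$.

*Proof.* Assume (F). By Menger's theorem with node capacities, $G_{HB}$ contains $a(B)$ paths from $B$ to $K$, repetitions allowed, such that each node $i$ lies on at most $a_i$ of them. By counting, exactly $a_u$ paths start at each $u\in B$, and no path contains a second node of $B$. Route one $q$-ary digit along each path, and apply Lemma 3.1 and Theorem 3.1.

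Now let (F) fail for $(H,B)$. For each clique (maximal complete set) $K$ of $G_{HB}$ choose a set $S_K$ that meets all paths from $B$ to $K$ and has $a(S_K)\le a(B)-1$. Let $\Omega$ be a block code and $x\in\Omega$. The sets $\Delta(x,y)$, $y\in\Omega\setminus\{x\}$, are connected. Any two of them, $\Delta(x,y)$ and $\Delta(x,z)$, intersect or are joined by a line. Otherwise $\Delta(y,z)$ would be their disconnected union.

Take a junction tree of the chordal graph $G_{HB}$, that is, a tree on its cliques in which the cliques containing any given node form a subtree. The cliques meeting $\Delta(x,y)$ form a subtree, and any two of these subtrees intersect. By the Helly property of subtrees, one clique $K$ meets every $\Delta(x,y)$. Each $\Delta(x,y)$ then contains a path from $B$ to $K$, and so meets $S_K$. Thus $x$ is the only codeword with its value on $S_K$. Consequently
$$|\Omega|\le\sum_K|\mathbf X_{S_K}|\le2^{|N|}q^{a(B)-1}.$$
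By Lemmas 4.1 and 4.2, precollapsibility would give a block code with at least $q^{a(B)-o(1)}$ points. This is impossible for large $q$. □

*Example 6.1* The restriction to large $q$ is needed. Let $T$ be a path on seven nodes with $a_u=1$, all joined to one hidden node $w$. Taking $S=K$ shows that (F) requires $a_w\ge5$. For $q=2$, however, $a_w=4$ suffices. The eight words $1^j0^{7-j}$, $0\le j\le7$, differ pairwise on intervals. They consist of zero and a basis of $\mathbb F_2^7$, so by the Hamming code 16 translates of this set tile $\mathbb F_2^7$. Letting $w$ name the translate gives a full code.

For forests no restriction on the sizes is needed. For a hidden node $w$ in a block $(H,B)$ put
$$\mu(w)=|\mathbf X_B|\,/\,\max_D|\mathbf X_{D\cap B}|,$$
where $D$ ranges over the components of $N\setminus\{w\}$.

**THEOREM 6.2** *If $G$ is a forest, then $(G,T)$ is precollapsible on $\mathbf X$ iff $|\mathbf X_w|\ge\mu(w)$ for every hidden node $w$.*

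*Proof.* For necessity, let $D_1,\dots,D_k$ be the components of $N\setminus\{w\}$. Identify $\mathbf X_{D_j\cap B}$ with $\{0,\dots,n_j-1\}$, where $n_1$ is largest. Let $Y\subset\mathbf X_B$ consist of the $k$-tuples whose sum is divisible by $n_1$. Then $|Y|=\mu(w)$, and no two of its tuples differ in exactly one place. The uniform distribution on $\{t\in\mathbf X_T;\ t_B\in Y\}$ is $G^T$-Markovian. In a Markovian extension, the conditional support of $x_B$ given $x_w$ is a product subset of $Y$, hence a single point. So $|\mathbf X_w|\ge|Y|$.

For sufficiency we construct full block codes. If $|B|\le1$, constant hidden values will do. Otherwise $G_{HB}$ is a tree in which the nodes of $B$ are leaves. Give each $u\in B$ the weight $\log|\mathbf X_u|$. Choose a centroid $z$, so that each component of $HB\setminus\{z\}$ carries at most half the total weight. Let $z'$ be the neighbour of $z$ in a heaviest such component. Route each $x_u$ along the shortest path to $K=\{z,z'\}$.

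A hidden node $w\ne z$ stores the values of the nodes of $B$ outside the component of $HB\setminus\{w\}$ containing $z$. That component carries at least half the weight, so it is a heaviest one. If $z$ is hidden, it stores the values outside the component of $z'$. In both cases $\mu(w)$ states suffice. □

## 7. Undecidability

In this section we show that certificates cannot be replaced in general by an effective test such as (F).

Let $M$ be a matroid on $E$ with rank function $\rho$. It is *almost entropic* if $\rho$ is. It is *almost multilinear* [8] if $\rho$ is a limit of functions $I\mapsto t^{-1}\dim\sum_{e\in I}W_e$, where $t$ is a positive integer and the $W_e$ are subspaces of a finite-dimensional vector space. The dual matroid $M^*$ has rank function $\rho^*(I)=|I|-\rho(E)+\rho(E\setminus I)$. Put $k=\rho^*(E)$.

Let $C$ range over the circuits and $J$ over the bases of $M^*$. Introduce the sets of nodes
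$$T_1=E\cup\{p_C\}_C,\qquad T_2=\{v_C\}_C\cup\{d_J\}_J,\qquad T=T_1T_2,\qquad N=T\cup\{w\}.$$
The graph $G$ has all possible lines, except those joining $v_C$ to $C\cup\{p_C\}$ and those joining $d_J$ to $J$. The exponents are
$$a_e=1,\qquad a_{v_C}=k+1-|C|,\qquad a_{p_C}=a_{d_J}=k+1,\qquad a_w=k.$$

**THEOREM 7.1** *If $M$ is almost multilinear, then $a$ is admissible for $(G,T)$. If $a$ is admissible, then $M$ is almost entropic.*

*Proof.* The pair is regular, so we may work with certificates. Condition (E1) says that $h(w|T)=0$. Call $(A,A')$ *split* if $A\subset T_1$ and $A'\subset T_2$ are nonempty and no line joins them. Since $G^T$ is complete, (E2) says that $h(A|S)=0$ or $h(A'|S)=0$ for each split pair, where $S=N\setminus AA'$.

Let $M$ be almost multilinear, and take $t$ and $W_e$ from an approximating sequence. By extending scalars we may assume that the field is infinite. Write $W_I=\sum_{e\in I}W_e$. Embed the dual space $W_e^*$ in a space $V_e$ of dimension $\max\{t,\dim W_e\}$, and put $V_I=\bigoplus_{e\in I}V_e$. Restriction of functionals embeds $W_E^*$ in $V_E$. Let $U$ be the quotient, $\pi:V_E\to U$ the quotient map, and $U_I=\pi(V_I)$. Then
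$$\dim U_I=\dim V_I-\dim W_E+\dim W_{E\setminus I}=t\,(\rho^*(I)+o(1)).$$

Choose a bilinear form $\beta$ on $U$ that is nondegenerate on every $U_I$. This only requires finitely many nonzero polynomials in its entries not to vanish. Put $U_I^\perp=\{y;\ \beta(U_I,y)=0\}$. Then $U=U_I\oplus U_I^\perp$, and $U_C^\perp\subset U_I^\perp$ for $I\subset C$.

Take free coordinates $x_e\in V_e$ and $x_{v_C}\in U_C^\perp$, together with free coordinates $x_{p_C},x_{d_J}$ of dimension $t(k+1)$. Define
$$x_w=\sum_{e\in E}\pi(x_e)+\sum_Cx_{v_C}\in U .$$
Let $g(Z)$ be $t^{-1}$ times the rank of the linear map $x_T\mapsto x_Z$. The ranks of a finite family of functionals can be reproduced over a finite field [11]. A uniformly distributed argument then shows that $g$ is a multiple of an entropy function. Any limit point $h$ of the functions $g$ is therefore almost entropic, and it satisfies (E0) and (E1).

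Let $(A,A')$ be split. The value $x_S$ determines
$$\sum_{e\in A\cap E}\pi(x_e)+\sum_{v_C\in A'}x_{v_C}.$$
If $A'=\{v_C\}$, the two sums lie in $U_C$ and $U_C^\perp$, so $h(A'|S)=0$. Otherwise $A$ is contained in a base or in two distinct circuits, so it is independent in $M^*$. The two sums now lie in $U_A$ and $U_A^\perp$, so the first is determined. Hence $g(A|S)\le t^{-1}(\dim V_A-\dim U_A)\to0$. Thus $h$ is a certificate.

Conversely, let $h$ be a certificate. For $Z\subset T$ put $\nu(Z)=h(N)-h(N\setminus Z)$. Since $h(N)=a(T)$, subadditivity gives $\nu(Z)\ge a(Z)-k$. In particular, if $u$ is $p_C$ or $d_J$ and $u\notin S$, then $h(u|S)\ge\nu(u)\ge1$. This settles which alternative of (E2) holds in the following two cases.

- The split pair $(J,\{d_J\})$ gives $h(J|S)=0$, so $\nu(J)=0$. For $J=\emptyset$ this is trivial.
- The split pair $(C\cup\{p_C\},\{v_C\})$ gives $h(v_C|S)=0$, so $\nu(C)=\nu(C\cup\{v_C\})\ge1$.

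The function $f(Z)=|Z|-\nu(Z)$, $Z\subset E$, is submodular, and it is monotone because $h(e)\le1$. By the two facts above, $f(I)=|I|$ on independent sets of $M^*$, and $f(C)=f(C\setminus\{e\})$ for each circuit $C$ and $e\in C$. If $I$ is a maximal independent subset of $Z$, each $e\in Z\setminus I$ lies in a circuit within $I\cup\{e\}$. Submodularity then gives $f(Z)=f(I)$. Hence $f=\rho^*$, and
$$h(Z\,|\,N\setminus E)=\nu(E)-\nu(E\setminus Z)=\rho(Z)\qquad(Z\subset E).$$
A conditional entropy function is a convex combination of entropy functions. Passing to the limit shows that $\rho$ is almost entropic. □

Kühne and Yashfe [8, Section 9] and Yashfe [16, Section 7] prove their undecidability theorems by a reduction from a word problem. We use that reduction, and not only the resulting theorems, in the following form. *There are a finitely presented group with undecidable word problem and an algorithm assigning to each word a finite list of matroids, such that some matroid on the list is almost multilinear if the word is nontrivial, and none is almost entropic if the word is trivial.*

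**COROLLARY 7.1** *No algorithm decides whether an integer vector $a$ is admissible for $(G,T)$, even if $N\setminus T$ is a single node.*

*Proof.* By Theorem 7.1, a word is nontrivial iff some matroid on its list yields an admissible vector. □

## 8. Discussion

The closest earlier work is [9]. Montúfar bounds the number of mixture components from above by coverings with sets that support every distribution, and from below by packings with support sets. He notes that the two bounds can differ. Full block codes extend such coverings to arbitrary hidden subgraphs. Corollary 4.1 shows that, for the Markov class of any fixed graph, the covering method is optimal up to a polylogarithmic factor. The lower bound in Theorem 6.2 is his argument with codes of distance two, and the case of a star is known [9, 15].

Several other ideas are borrowed. Linear spaces of vectors with connected supports appear in van der Holst's work on tree-width-like invariants [7]. The colouring in Lemma 4.1 is the standard random Ramsey construction. Covering by random translates is familiar from index coding [1]. The passage from entropy functions to type classes follows Chan and Yeung [3], and Chan and Grant [2] used almost entropic functions in a similar way for networks with colocated sources. The Helly argument in Theorem 6.1 is the usual one for brambles [13]. Matroids were encoded in index coding problems in [4]. For the graph theory used above, see [12].

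Three limitations should be noted. First, for pairs that are not regular, we have proved that full codes are sufficient and that dense codes and certificates are necessary, but not that these conditions match. Second, the exponent $m+1$ in Theorem 4.1 can be exponential in $|N|$, and we do not know whether the factor $L$ can be made independent of the domain. Third, our extensions generally have zeros, so they do not settle the corresponding question for strictly positive factorizable distributions.
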